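# Duration of Plateaus Near Singularities in Layered Networks: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

When hidden units of a layered network overlap, gradient learning is either captured or stalls for some time and then moves on. We determine the tail of the distribution of this time. For random initial parameters that lead toward a Milnor-like attractor, the probability that learning escapes, but needs more than time $t$ to do so, is $(c+o(1))/t^2$. The exponent is the same for every smooth activation function and loss, every dimension $m\ge2$ of the unit parameters, and any number of overlapping units. The duration of a plateau therefore has infinite variance, whereas an ordinary saddle produces an exponential tail. We also prove that long plateaus have a single asymptotic form. Exactly one output weight changes sign, and the rescaled learning curve converges to a multiple of $\cos\pi\vartheta/\sin^3\pi\vartheta$, where $\vartheta$ is the elapsed fraction of the plateau.

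## 1 Introduction

The hidden units of a multilayer perceptron (MLP) or a radial basis function (RBF) network are interchangeable. When several of them acquire the same parameters, the network computes what a smaller network would compute, and the error may stay near that of the smaller network for a long time. Such plateaus have been attributed to permutation symmetry (Saad & Solla, 1995) and to the singularities it creates (Amari, Park, & Ozeki, 2006).

Fukumizu and Amari (2000) showed that duplicating a unit at a local minimum produces a line of critical points, part of which may be stable. Wei, Zhang, Cousseau, Ozeki, and Amari (2008) found that the trajectories near this line are common to many models, and described the stable part as a Milnor-like attractor. They also identified the *near-singularity plateau*, in which a trajectory narrowly misses the attractor and slows down as an output weight passes through zero. Their analysis concerns two overlapping units. It does not say how long such a plateau lasts or how often a long one occurs.

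The two-unit dynamics was refined by Amari, Ozeki, Karakida, Yoshida, and Okada (2018) and by Tsutsui (2020), who used a center manifold. Ding, Li, and Sun (2026) classified the critical points obtained by splitting a unit into any number of copies. Effects of gradient noise were studied by Sato, Tsutsui, and Fujiwara (2022) and by Chen, Kunin, Yamamura, and Ganguli (2023). Escape times have been computed for a different plateau, the one caused by small initialization (Rawal & DeWeese, 2026). Heavy tails in the training times of MLPs have been reported empirically (Cebrián & Cantador, 2007).

The general theory of saddles does not settle the question. Saddles with a direction of negative curvature are avoided almost surely (Lee, Simchowitz, Jordan, & Recht, 2016), and the probability of staying near one decays exponentially. At the edge of a Milnor-like attractor there is no such direction. Achour, Hryniewicz, and Westdickenberg (2025) prove avoidance of a class of degenerate saddles by blow-up, but their results are qualitative.

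This letter proves two results, both stated in theorem 2. First, the plateau length $T$ satisfies

$$\Pr(t<T<\infty)=\frac{c+o(1)}{t^2}.$$

Second, with conditional probability tending to one, a long plateau is a near-singularity plateau of a single unit, and its learning curve has an explicit universal shape.

For one slow unit, the exponent comes from the square-root law for passage through a bottleneck (Pomeau & Manneville, 1980). The initial condition plays the part of the bifurcation parameter, as in Fiedler, Liebscher, and Alexander (2000). The main difficulty is that many units can be slow together, on unrelated time scales, and they interact at leading order. We show that their variational equation is a perturbed Jacobi equation of nonpositive curvature. A volume comparison of the kind used in Riemannian geometry then controls all these cases together.

Section 2 introduces the models and reduces the learning equations. Section 3 studies trajectories that remain near the singularity for a long time. Section 4 derives the law of plateaus, and section 5 concludes.

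## 2 Learning Paradigm and Singular Regions

**2.1 Layered Networks.** We consider the output function

$$f(x,\theta)=\psi(x,s)+\sum_{j=1}^k w_j\,\phi(x,J_j,s),\qquad J_j\in\mathbb R^m,\quad m\ge2. \tag{2.1}$$

The vector $s$ collects all other parameters. It is absent in two-layer MLPs and RBF networks. It represents the lower layers when the $k$ units form the last hidden layer of a deep network.

The error is $E(\theta)=\langle l(y,f(x,\theta))\rangle$, where $l$ is a loss and the average is over a population or a finite sample. We assume that $E$ is $C^\infty$ for every number of units, with derivatives taken under the average. We study the averaged learning equation $\dot\theta=-\nabla E(\theta)$.

Put $g_\theta(J)=-\langle\partial_f l(y,f(x,\theta))\,\phi(x,J,s)\rangle$. This is minus the derivative of the error with respect to the weight of an extra unit placed at $J$ with weight zero. It is smooth, and it depends on $\theta$ only through $s$ and the measure $\sum_j w_j\delta_{J_j}$. The units move according to

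$$\dot w_j=g_\theta(J_j),\qquad \dot J_j=w_j\nabla g_\theta(J_j). \tag{2.2}$$

**2.2 Milnor-Like Attractors.** Let $(s^*,J_i^*,W_i^*)_{i\le k_0}$ be a local minimum, with positive-definite Hessian, of the error $E_0$ of a network with $k_0<k$ units. Denote its error by $E^*$ and its function $g$ by $g^*$. Then $W_i^*\ne0$, $g^*(J_i^*)=0$, and $\nabla g^*(J_i^*)=0$.

Divide the $k$ units into groups $I_1,\dots,I_{k_0}$ of sizes $N_i\ge1$. The overlap singularity

$$\mathcal R^*=\Big\{\theta:\ s=s^*,\quad J_j=J_i^*\ (j\in I_i),\quad \sum_{j\in I_i}w_j=W_i^*\Big\}$$

consists of critical points. We assume that $H_i=\nabla^2g^*(J_i^*)$ is positive or negative definite whenever $N_i\ge2$. For these groups, choose $\varsigma_i=\pm1$ so that $K_i=-\varsigma_iH_i$ is positive definite, and let $\lambda_i$ be its smallest eigenvalue.

The *Milnor-like attractor* $\mathcal M\subset\mathcal R^*$ is defined by the following conditions on each group with $N_i\ge2$:

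- If $\varsigma_iW_i^*>0$, then $\varsigma_iw_j\ge0$ for all $j\in I_i$.
- If $\varsigma_iW_i^*<0$, then $\varsigma_iw_j\ge0$ for all but one $j\in I_i$.

For two units, these are the closures of the stable regions in theorem 1 of Wei et al. (2008). A point of $\mathcal M$ at which some weight vanishes is an *edge point*. It is *simple* if exactly one weight vanishes.

For a small $\Delta>0$, the *plateau length* is

$$T(\theta(0))=\inf\{t\ge0:\ E(\theta(t))<E^*-\Delta\}. \tag{2.3}$$

**2.3 Coordinate Transformation.** Near a point of $\mathcal R^*$, put

$$W_i=\sum_{j\in I_i}w_j,\qquad \bar J_i=\frac1{W_i}\sum_{j\in I_i}w_jJ_j,\qquad \bar\theta=(s,\bar J_i,W_i)_{i\le k_0}.$$

Join the networks $\bar\theta$ and $\theta$ by interpolating the output weights of a network with $k+k_0$ units. If $\bar g$ is the mean of $g$ along this path, then

$$E(\theta)-E_0(\bar\theta)=-\sum_i\sum_{j\in I_i}w_j\,[\bar g(J_j)-\bar g(\bar J_i)].$$

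When we expand about $\bar J_i$, the linear terms cancel. With $d=\operatorname{dist}(\theta,\mathcal R^*)$, we get

$$E(\theta)=E_0(\bar\theta)+\frac12\sum_{i:N_i\ge2}\ \sum_{j\in I_i}\varsigma_iw_j\,(J_j-\bar J_i)^T[K_i+O(d)](J_j-\bar J_i). \tag{2.4}$$

Fix $\theta^*\in\mathcal M$. Call a unit *light* if its weight vanishes at $\theta^*$, and *heavy* otherwise. Every group contains a heavy unit. Number the light units $b=1,\dots,p$. For $b\in I_i$, write $K_b$ for $K_i$ and put

$$u_b=J_b-J_i^*,\qquad v_b=\varsigma_i\Big(w_b-\frac{W_i-W_i^*}{N_i}\Big).$$

Let $z$ be a basis of the differences between heavy weights within the groups, centered at $\theta^*$. Put $\xi=(v,u,z)$. Let $\zeta$ collect $s-s^*$, the $W_i-W_i^*$, and the $J_j-J_i^*$ of the heavy units. Then $(\xi,\zeta)$ is an affine coordinate system, and $\mathcal R^*=\{u=0,\zeta=0\}$.

By equation 2.4, the Hessian at $\theta^*$ is positive semidefinite with kernel $\{\zeta=0\}$. This is immediate for groups in which all $\varsigma_iw_j\ge0$. In a group with one negative value $\varsigma_iw_a$, we have $|w_a|>\sum_{j\ne a}|w_j|$. The constraint $\sum_j w_j(J_j-\bar J_i)=0$ and the Cauchy–Schwarz inequality then bound the negative term by a fraction less than one of the positive terms.

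We use the reduction theorem for such an equilibrium (Shilnikov, Shilnikov, Turaev, & Chua, 1998, chap. 5). For any finite $n$, it provides the following objects near $\theta^*$:

- A locally invariant $C^n$ center manifold $\mathcal C$, tangent to the kernel and containing all nearby equilibria.
- A $C^n$ retraction $\Pi$ onto $\mathcal C$ that commutes with the flow and satisfies $|\theta(t)-\Pi\theta(t)|\le Ce^{-ct}|\theta(0)-\Pi\theta(0)|$ while $\Pi\theta(t)$ remains in the neighborhood.

We take $n=10$ and use $\xi$ as the coordinate on $\mathcal C$. If $p=0$, then $\mathcal C\subset\mathcal R^*$, and $T=\infty$ on a neighborhood $\mathcal U(\theta^*)$. From now on $p\ge1$.

**2.4 Equations of Learning.** Let $\mathcal I$ be the class of sums of the monomials $u_{b\mu}u_{c\nu}$ and $v_cu_{c\mu}$, with coefficients that are $C^7$ functions of $\xi$. Let $u\mathcal I$ be the class with one more factor from $u$. By Taylor's formula, a $C^{10}$ function belongs to $\mathcal I$ if it vanishes at $u=0$ and, for each $c$, its $u_c$-derivative vanishes at $u=0$, $v_c=0$.

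On $\mathcal C$, the function $\zeta$ vanishes at $u=0$, because $\mathcal C$ contains the nearby points of $\mathcal R^*$. At such a point, the tangent space of $\mathcal C$ is invariant under the Hessian and close to $\{\zeta=0\}$. It is therefore the spectral subspace of the small eigenvalues.

If also $v_c=0$, then both factors of $\partial E/\partial J_c=-w_c\nabla g_\theta(J_c)$ vanish. The $J_c$-directions thus lie in the kernel of the Hessian and are tangent to $\mathcal C$. Hence $\zeta\in\mathcal I$. Moving a unit of weight zero does not change $g_\theta$, so $g_\theta(J)-g^*(J)$ and its $J$-gradient also belong to $\mathcal I$.

Put $\kappa_b=\frac12u_b^TK_bu_b$. Modulo $u\mathcal I$, the difference $g_\theta(J_j)-g_\theta(J_i^*)$ is therefore zero for a heavy unit $j\in I_i$ and $-\varsigma_i\kappa_j$ for a light one. The common term $g_\theta(J_i^*)$ cancels in $\dot v$ and $\dot z$. Modulo $\mathcal I$, we have $w_b=\varsigma_iv_b$, $\nabla g_\theta(J_b)=H_iu_b$, and $\bar J_i=J_i^*$. Substitution into equations 2.2 and 2.4 proves the following lemma.

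**Lemma 1.** *On $\mathcal C$, the learning equation is*

$$\dot v=-\Gamma\kappa+a^v,\qquad \dot u_b=-v_b(K_bu_b+\beta_b)+a^b,\qquad \dot z=a^z, \tag{2.5}$$

*where $\beta\in\mathcal I$ and $a=(a^v,(a^b)_b,a^z)\in u\mathcal I$. Here $\Gamma_{bc}=\delta_{bc}-1/N_i$ if $b,c\in I_i$, and $\Gamma_{bc}=0$ for units of different groups. The excess error is*

$$G:=E-E^*=\sum_bv_b\kappa_b+O(B^2),\qquad B:=|u|^2+\sum_b|v_b||u_b|. \tag{2.6}$$

The matrix $\Gamma$ is positive definite, since each group has a heavy unit, and its off-diagonal entries are nonpositive. We write $\gamma_b=\Gamma_{bb}$.

## 3 Dynamics of Learning Near the Edge

We work on $\mathcal C$, in the ball $\mathcal N=\{|\xi|\le\varepsilon\}$. Three constants will be chosen in this order: $\alpha$ small, $\Lambda$ large, and $\varepsilon$ small.

The notation $X\lesssim Y$ means $X\le CY$, with $C$ independent of these three constants, of the trajectory, and of time. With $\lesssim_*$, and for positive constants $C_*$ and $c_*$, dependence on $\alpha$ and $\Lambda$ is allowed. We write $v^+=\max(v,0)$.

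**3.1 Speed of Learning.** Lemma 1 gives $|\dot\xi|\asymp B$, $-\dot G=|\dot\theta|^2\asymp B^2$, and $|G|\lesssim B^{3/2}$. With the real cube root, we obtain inequalities of Łojasiewicz (1984) type:

$$-\dot G\gtrsim|G|^{4/3},\qquad \int_{t}^{t'}|\dot\xi|\lesssim G(t)^{1/3}-G(t')^{1/3}. \tag{3.1}$$

We draw three consequences.

First, there are a smaller closed ball $\mathcal N'$ and a $\Delta_0>0$ such that a trajectory starting in $\mathcal N'$ stays in $\mathcal N$ until $G<-2\Delta_0$. It passes between any two fixed negative levels in this range in bounded time. Choose a small neighborhood $\mathcal U(\theta^*)$ in the full parameter space with $\Pi\,\mathcal U\subset\mathcal N'$. On $\mathcal U$, for each $\Delta\le\Delta_0$, the times $T(\theta)$ and $T(\Pi\theta)$ are both infinite or differ by a bounded amount. The same holds for two choices of $\Delta$. Bounded changes of $T$ affect none of our conclusions.

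Second, equation 2.6 gives $G\ge0$ wherever $\min_bv_b\ge|u|$. While $G\ge0$, the remaining length is $O(G^{1/3})$. For a large $C_1$ we therefore have a capture criterion:

$$\min_bv_b>|u|+C_1|G|^{1/3}\ \text{ at a time before }T\quad\Longrightarrow\quad T=\infty\ \text{ and }\ \min_bv_b(\infty)>0. \tag{3.2}$$

Third, we can bound the speed pointwise. Shift time to $\tau=t+\tau_0$, where $\tau_0=1/\varepsilon$. Suppose that the trajectory stays in $\mathcal N$ on $[\tau_0,\tau_2]$, and put $d(\tau)=\min(\tau,\tau_0+\tau_2-\tau)$. Integrating the first inequality in 3.1, backward if $G>0$ and forward if $G<0$, gives $|G|\lesssim d^{-3}$.

We claim that $B\lesssim d^{-2}$. This is trivial if $d\le2\tau_0$. Otherwise, on $I=[\tau-d/2,\tau+d/2]$, we have $\int_IB^2\lesssim d^{-3}$. Hence $\min_IB\lesssim d^{-2}$ and $\int_I|\dot\xi|\lesssim1/d$. It follows that $|u|\lesssim1/d$ on $I$, and that $v$ varies there by $O(1/d)$.

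For each $b$, either $|v_b(\tau)|\lesssim1/d$, or $v_b$ stays within a factor of two of $v_b(\tau)$ on $I$. In the latter case, integrate the equation for $u_b$ in the direction of time in which it contracts. This gives

$$|u_b(\tau)|\lesssim e^{-c|v_b|d}/d+\sup_IB.$$

In both cases $|v_b||u_b|\lesssim d^{-2}+\varepsilon\sup_IB$. Thus $\sup d^2B\lesssim1+\varepsilon\sup d^2B$, and the claim follows.

For the rest of section 3, fix $\tau_1>\tau_0$ and consider only trajectories that stay in $\mathcal N$ on $[\tau_0,2\tau_1]$. We have shown the following.

**Lemma 2.** *On $[\tau_0,\tau_1]$, put $\omega_b=1+\tau|v_b|$. Then*

$$\omega_b|u_b|\lesssim\tau^{-1},\qquad |\dot\xi|+|\beta|\lesssim\tau^{-2},\qquad |a|\lesssim\tau^{-3}. \tag{3.3}$$

*In particular, for $\tau\le\tau'$ we have $|v(\tau')-v(\tau)|\lesssim1/\tau$ and $\omega_b(\tau)\lesssim\omega_b(\tau')$. By the signs of the entries of $\Gamma$,*

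$$\dot v_b\ge-\gamma_b\kappa_b-C\tau^{-3}. \tag{3.4}$$

**3.2 Dormant and Active Units.** Let $A_b$ be the last time in $[\tau_0,\tau_1]$ at which

$$\tau(|u_b|+v_b^+)\le\alpha,$$

and put $A_b=\tau_0$ if there is no such time. We call unit $b$ *dormant* before $A_b$ and *active* afterward. We show that the equation for $u_b$ is stable backward in time in the first period and forward in time in the second. The index $b$ is omitted in the argument.

Let $\tau<A$, and suppose that $\int_\tau^Av^+\le1$. Integrate the equation for $|u|$ backward from $A$ to $\tau$. On this interval $|\beta|\lesssim\tau^{-2}$. Where $v<0$, the contraction outweighs the term $v\beta$ as soon as $|u|\ge C\tau^{-2}$. Gronwall's inequality therefore gives $|u(\tau)|\lesssim\alpha/A+\tau^{-2}$.

Equation 3.4 then gives the same bound for $v^+(\tau)$. Consequently $\int_\tau^Av^+\lesssim\alpha+\varepsilon$, which is less than one. By continuity, the supposition holds down to $\tau_0$.

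Now let $A<\tau_1$. On $[A,\tau_1]$ we have $|u|\ge\alpha/\tau$ whenever $v\le0$. So equation 3.3 yields $v\ge-C_*/\tau$. By lemma 2, this lower bound extends to all of $[\tau_0,\tau_1]$.

We claim that there is a $\Lambda_1=\Lambda_1(\alpha)\ge2$ such that $S(\tau)=\int_{\tau'}^\tau v$ reaches $1$ on every interval $[\tau',\Lambda_1\tau']\subset[A,\tau_1]$. Suppose that it does not. Then lemma 2 forces $|v|\lesssim_*1/\tau'$ on the interval, and

$$u(\tau)=e^{-S(\tau)K}u(\tau')+O_{\alpha,\Lambda_1}(\tau'^{-2}).$$

Evaluate this at $\Lambda_1\tau'$ and use $S<1$. For small $\varepsilon$ we get $|u(\tau')|\lesssim1/(\Lambda_1\tau')$. For large $\Lambda_1$, activity then implies $v(\tau')\ge\alpha/(2\tau')$.

As long as $v\ge0$, we still have $|u|\lesssim1/(\Lambda_1\tau')$, so equation 3.4 keeps $v\ge\alpha/(4\tau')$ on the whole interval. Hence $S$ reaches $\alpha(\Lambda_1-1)/4>1$, a contradiction.

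Apply the claim repeatedly, and use $v\ge-C_*/\tau$ on the last incomplete interval. This completes the proof of the next lemma.

**Lemma 3.** *For $\tau<A_b$,*

$$|u_b|+v_b^+\lesssim\alpha/A_b+\tau^{-2},\qquad \int_{\tau_0}^{A_b}v_b^+\le1. \tag{3.5}$$

*If $A_b<\tau_1$, then $v_b\ge-C_*/\tau$ on $[\tau_0,\tau_1]$, and*

$$\int_{\tau'}^{\tau}v_b\ge c_*\log(\tau/\tau')-C_*\qquad(A_b\le\tau'\le\tau\le\tau_1). \tag{3.6}$$

**3.3 Comparison of Trajectories.** We label a trajectory by reading each variable at a suitable time.

- If $A_b<\tau_1$, define $n_b\ge0$ by $2^{n_b}\tau_0\le A_b<2^{n_b+1}\tau_0$, and put $R_b=\max(\tau_0,2^{n_b}\tau_0/\Lambda)$.
- If $A_b=\tau_1$, put $n_b=\infty$ and $R_b=\tau_1$.

We call $n=(n_b)$ the *type* of the trajectory. For a fixed type, define

$$\Psi_\tau(\xi(\tau_0))=\Big(v(\tau),\ \big(u_b(\min(R_b,\tau))\big)_b,\ z(\tau_0)\Big). \tag{3.7}$$

We show that these data determine the trajectory. Two cases are treated together.

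1. $\delta\xi=\xi-\tilde\xi$ is the difference of two trajectories with the same type and the same value of $\Psi_{\tau_1}$. We put $\tau_*=\tau_1$.
2. $\delta\xi$ solves the variational equation along $\xi$, and $\tau_*\le\tau_1$ is arbitrary. We put $\tilde\xi=\xi$ in all coefficients.

In both cases $\tilde v=v+O(1/\tau)$. Define

$$M=\sup_{[\tau_0,\tau_*]}\Big(|\delta v|+|\delta z|+\sum_b\omega_b|\delta u_b|\Big),$$

$$D=|\delta v(\tau_*)|+|\delta z(\tau_0)|+\sum_b(\omega_b|\delta u_b|)(\min(R_b,\tau_*)).$$

Our goal is $M\lesssim_*D$. Write $\dot u_b=-v_bK_bu_b+e_b$. The form of the monomials in $\mathcal I$ and lemma 2 give $|\delta\beta|\lesssim M/\tau$, and

$$|\delta a|\lesssim M/\tau^2,\qquad |e_b|+|\tilde e_b|\lesssim\omega_b/\tau^3,\qquad |\delta e_b|\lesssim M\omega_b/\tau^2. \tag{3.8}$$

In particular, $|\delta z|\lesssim D+\varepsilon M$.

*Before $R_b$.* Omitting $b$, we have $\delta\dot u=-vK\delta u-\delta v\,K\tilde u+\delta e$. By equation 3.5, the backward propagator from $\tau'$ to $\tau$ has norm $\lesssim\exp(-c\int_\tau^{\tau'}|v|)$. The forcing at time $\tau'$ is

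$$\lesssim M\big(\alpha/A+\tau'^{-2}+|v(\tau')|/\tau'\big).$$

The last two terms contribute $O(M/\tau)$ to $|\delta u(\tau)|$, and $\omega/\tau\le2\varepsilon$. For the first term, the integral of the propagator is $\lesssim R/\omega(\tau)$, because $|v(\tau')|\ge|v(\tau)|/2$ when $\omega(\tau)$ is large. Thus

$$\omega_b|\delta u_b|\lesssim D+(\alpha+\varepsilon)M\qquad(\tau\le\min(R_b,\tau_*)). \tag{3.9}$$

*After $R_b$.* Let $S=\int_R^\tau v$, $\tilde S=\int_R^\tau\tilde v$, and $\delta S=\int_R^\tau\delta v$. We remove the part of $\delta u$ that is due to the difference of the clocks $S$ and $\tilde S$, by putting

$$r=\delta u+\tanh(\delta S\,K/2)\,(u+\tilde u). \tag{3.10}$$

In case 2, $\tanh$ is replaced by its argument. In case 1, the component of $r$ along an eigenvector of $K$ with eigenvalue $\lambda$ is

$$\frac{2(e^{\lambda S}u-e^{\lambda\tilde S}\tilde u)}{e^{\lambda S}+e^{\lambda\tilde S}}.$$

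In both cases this component satisfies

$$\dot r=-r\,\frac{d}{d\tau}\log(e^{\lambda S}+e^{\lambda\tilde S})+O(M\omega/\tau^2), \tag{3.11}$$

where we used equation 3.8 and $|\delta S|\le\tau M$.

Since $A/R\le2\Lambda$, equation 3.6 extends to $R\le\tau'\le\tau$. Lemma 2 also gives $\int_{\tau'}^\tau v\ge(\tau-\tau')v(\tau)-C\log(\tau/\tau')$. Take a convex combination of these two inequalities, and use $v\ge-C_*/\tau$. The same applies to $\tilde v$. Hence the propagator of equation 3.11 is

$$\lesssim_*(\tau'/\tau)^{c_*}\,e^{-c_*(\tau-\tau')|v(\tau)|},$$

where we may take $c_*<1$. We also have

$$\omega(\tau')\asymp1+\tau'|v(\tau)|,\qquad \omega(\tau)\,e^{-c_*(\tau-\tau')|v(\tau)|/2}\lesssim_*\omega(\tau').$$

Variation of constants, together with $1/R\le\varepsilon$ and $|v|\le\varepsilon$, now yields

$$|r_b|\lesssim_*(R_b/\tau)^{c_*}(D+\varepsilon M),\qquad \omega_b|r_b|\lesssim_*D+\varepsilon M. \tag{3.12}$$

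By equations 3.3 and 3.10,

$$\omega_b|\delta u_b|\le C\sup|\delta v|+C_*(D+\varepsilon M)\qquad(R_b\le\tau\le\tau_*). \tag{3.13}$$

*The output weights.* We have $\delta\kappa_b=\frac12(u_b+\tilde u_b)^TK_b\,\delta u_b$. For $\tau>R_b$, equation 3.10 turns this into

$$-\delta\kappa_b=P_b\,\delta S_b+O(|r_b|/\tau),$$

where

$$0\le P_b\lesssim|u_b|^2+|\tilde u_b|^2\lesssim(\tau+A_b)^{-2}+\tau^{-4}.$$

In case 2, $P_b=|K_bu_b|^2$. Set $P_b=0$ before $R_b$, let $P=\operatorname{diag}(P_b)$, and put $\sigma=\int_{\tau_0}^\tau\delta v$. Since $\delta S_b=\sigma_b-\sigma_b(R_b)$, we arrive at the Jacobi equation

$$\Gamma^{-1}\ddot\sigma=P\sigma+F,\qquad\sigma(\tau_0)=0. \tag{3.14}$$

Its forcing term satisfies

$$|F|\le\frac{CM}{\tau^2}+\sum_{b:\,\tau<R_b}\frac{C\alpha M}{A_b}+\sum_{b:\,\tau>R_b}\Big[(R_b-\tau_0)P_bM+\frac{C_*}{\tau}\Big(\frac{R_b}{\tau}\Big)^{c_*}(D+\varepsilon M)\Big]. \tag{3.15}$$

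The choice of $R_b$ gives $(R_b-\tau_0)\int P_b\lesssim1/\Lambda+\varepsilon$. Therefore

$$\int|F|\le C(\alpha+1/\Lambda)M+C_*(D+\varepsilon M).$$

Equation A.1 of the appendix bounds $\sup|\delta v|$ by $C(D+\int|F|)$. With equations 3.9 and 3.13, we get

$$M\le C(\alpha+1/\Lambda)M+C_*(D+\varepsilon M).$$

Choosing $\alpha$, $\Lambda$, and $\varepsilon$ in this order absorbs the terms in $M$. In case 1 we have $D=0$, so we obtain the following lemma.

**Lemma 4.** *The map $\Psi_{\tau_1}$ is injective on the initial points of each type. Every solution of the variational equation satisfies $M\lesssim_*D$. In particular, the derivative of $\Psi_\tau$ is invertible for all $\tau\le\tau_1$.*

**3.4 Expansion of Volume.** Let $\mathcal J(\tau)$ be the Jacobian determinant of $\Psi_\tau$, so that $\mathcal J(\tau_0)=1$. We bound $\mathcal J(\tau_1)$ from below.

By Jacobi's formula, $\dot{\mathcal J}/\mathcal J$ is a sum over the coordinates of $\Psi_\tau$ that are still moving. For each one, take the variation that changes this coordinate by one and fixes the others. The corresponding term is the variation of that coordinate's velocity.

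For a coordinate $u_{b\mu}$ with $\tau<R_b$, we have $D=\omega_b(\tau)$. By equation 3.8 and lemma 4, its term is at least

$$-v_b(K_b)_{\mu\mu}-C_*(\tau^{-2}+v_b^2)\ \ge\ -C_*(v_b^++\tau^{-2}).$$

By equation 3.5, the integral of this is at least $-C_*$.

For a coordinate $v_c$, we have $D=1$, and its term is the $c$th entry of $\Gamma(P\sigma+F)(\tau)$. Equation 3.15 bounds $|F|$ by a function $\bar F$ that does not depend on the end time $\tau$ and satisfies $\int\bar F\lesssim_*1$.

Replace $\sigma$ by the solution with $F=0$ and the same value of $\dot\sigma(\tau)$. By equation A.1, this changes $\sigma(\tau)$ by $O(\int_{\tau_0}^\tau\tau'\bar F(\tau')\,d\tau')$. Since $P\lesssim\tau^{-2}$, Fubini's theorem shows that the integrated error is $O(\int\bar F)$. Consequently,

$$\mathcal J(\tau_1)\gtrsim_*\det\dot Y(\tau_1),\qquad\text{where}\quad \ddot Y=\Gamma PY,\quad Y(\tau_0)=0,\quad\dot Y(\tau_0)=I. \tag{3.16}$$

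The appendix shows that this determinant is monotone in $P\ge0$. It is thus at least one. Keeping only the entry $P_b$, we see that it is also at least $\dot X(\tau_1)$, where

$$\ddot X=\gamma_bP_bX,\qquad X(\tau_0)=0,\qquad\dot X(\tau_0)=1.$$

Convexity gives $\tau-\tau_0\le X\le\tau\dot X$.

Suppose that $v_b(\tau_1)\le C_2/\tau_1$ for a fixed $C_2>0$, and that $2A_b\le\tau_1$. Put

$$h(\tau)=\frac{C_2}{\tau_1}+\gamma_b\int_\tau^{\tau_1}\kappa_b.$$

Equation 3.4 gives $v_b\le h+C\tau^{-2}$. Hence, on $[A_b,\tau_1]$,

$$\ddot h=\gamma_bP_bv_b+O(\tau^{-4})\le\gamma_bP_bh+C\tau^{-4}.$$

Activity implies $h+\tau\kappa_b\gtrsim_*1/\tau$. The Wronskian $\mathcal W=\dot Xh-X\dot h$ therefore satisfies $\mathcal W\gtrsim_*X/\tau^2$, and

$$\dot{\mathcal W}\ge-CX\tau^{-4}\ge-C_*\tau^{-2}\,\mathcal W.$$

It follows that

$$\dot X(\tau_1)/\tau_1\ \gtrsim\ \mathcal W(\tau_1)\ \gtrsim_*\ \mathcal W(2A_b)\ \gtrsim_*\ 1/A_b.$$

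If $2A_b>\tau_1$, the resulting bound is already implied by $\det\dot Y\ge1$. We have proved the next lemma.

**Lemma 5.** *We always have $\mathcal J(\tau_1)\gtrsim_*1$. If $v_b(\tau_1)\le C_2/\tau_1$, then $\mathcal J(\tau_1)\gtrsim_*\tau_1/A_b$, whatever the other units do.*

## 4 Statistics of Plateaus

Let $\mu_t$ be $t^2$ times Lebesgue measure restricted to $\{t<T<\infty\}$. We use this notation both on $\mathcal C$ and in the full parameter space. The constants $\alpha$, $\Lambda$, and $\varepsilon$ are now fixed.

**4.1 Volume of Long Plateaus.** Take an initial point in $\mathcal N'$ with $t<T<\infty$, and apply section 3 with $\tau_1=t/2$. At time $\tau_1$ we have $|u|+|G|^{1/3}\lesssim1/\tau_1$. By the capture criterion 3.2, some unit $b$ has $v_b(\tau_1)\le C_2/\tau_1$.

By lemma 4, the volume of a set of initial points of one type is at most the volume of its image under $\Psi_{\tau_1}$, divided by $\inf\mathcal J(\tau_1)$.

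First suppose that $n_c=\infty$ for some $c$. By equation 3.3, the image coordinates $(v_c,u_c)$ range over a set of volume

$$O\Big(\int_{\mathbb R}t^{-m}(1+t|v_c|)^{-m}\,dv_c\Big)=O(t^{-m-1}).$$

Every other coordinate $u_{c'}$ lies in a ball of radius $O(1/R_{c'})$, and these volumes are summable over the types. All such types together have $\mu_t$-measure $O(t^{1-m})$, which tends to zero.

Now let all $n_c$ be finite. Denote by $\mu_t^{b,n}$ the part of $\mu_t$ with type $n$ and $v_b(\tau_1)\le C_2/\tau_1$. By lemma 3, the image satisfies $v_b=O(1/t)$ and $u_c=O(2^{-n_c})$ for all $c$. Lemma 5 bounds the Jacobian below by a constant times $2^{-n_b}t$. So

$$\mu_t^{b,n}(\mathcal N')\le C\,2^{\,n_b-m\sum_cn_c}. \tag{4.1}$$

Since $m\ge2$, this is summable over $n$, uniformly in $t$. Thus the $\mu_t$ are bounded. After passing to a subsequence, every weak limit is dominated by a sum of weak limits $\mu^{b,n}$.

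The same calculation shows more. The image of $\mu_t^{b,n}$ under all coordinates of $\Psi_{\tau_1}$ except $v_b$ has a density bounded uniformly in $t$.

Trajectories starting in the support of $\mu^{b,n}$ stay in $\mathcal N$ forever. They satisfy $u=O(1/\tau)$, $v_b=O(1/\tau)$, and $v_c\ge-C/\tau$. They therefore converge to edge points.

Fix $c\ne b$ and a large $\tau$. Those trajectories with $v_c(\infty)=0$ start in the open set $\{|v_c(\tau)|<C/\tau\}$. On this set $v_c(\tau_1)=O(1/\tau)$, so the density bound gives it $\mu_t^{b,n}$-measure $O(1/\tau)$. Letting $t$ and then $\tau$ tend to infinity, we find $\mu^{b,n}\{v_c(\infty)=0\}=0$.

Finally, if $p=1$, the density bound concerns the $C^1$ map $(u(R),z(\tau_0))$, which does not depend on $t$. The bound thus passes to $\mu^{b,n}$. This map lowers the dimension by one, so it sends submanifolds of codimension at least two to null sets. We have obtained the following theorem.

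**Theorem 1.** *For any number of light units, $\operatorname{vol}\{\xi\in\mathcal N':t<T<\infty\}=O(t^{-2})$. Every weak limit of $\mu_t$ on $\mathcal N'$ is concentrated on points whose trajectories converge to simple edge points. If $p=1$, every such limit also vanishes on $C^1$ submanifolds of codimension at least two.*

**4.2 Passage of a Single Unit.** Let $p=1$, with the light unit in group $i$, and omit the index $b$. The leading terms of equation 2.5 conserve

$$Q=v^2-\tfrac12\gamma|u|^2,$$

and in general $\dot Q=O(|(v,u)|^4)$. For two units, $-2Q$ is the leading part of the constant $C-C_0$ of Wei et al. (2008).

Introduce polar coordinates $u=\rho\hat u$, $|\hat u|=1$, $v=\rho\chi$. Let a prime denote $\rho^{-1}d/dt$, and put $\chi_0=\sqrt{\gamma/2}$ and $\ell=\hat u^TK\hat u$. Then

$$\begin{aligned}\rho'&=-\chi\ell\rho+O(\rho^2),&\hat u'&=-\chi(K-\ell)\hat u+O(\rho),\\ \chi'&=(\chi^2-\chi_0^2)\ell+O(\rho),&z'&=O(\rho^2).\end{aligned} \tag{4.2}$$

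By lemma 1, this field extends as a $C^7$ field across $\rho=0$. It has equilibria $\rho=0$, $\chi=\chi_0$, $K\hat u=\lambda\hat u$, with $z$ arbitrary.

The eigenvalues there are $-\chi_0\lambda$, $2\chi_0\lambda$, zeros, and $\chi_0(\lambda-\lambda')$ for the other eigenvalues $\lambda'$ of $K$. Exactly one is positive if $\lambda=\lambda_i$, and at least two are positive otherwise.

We use the center-stable manifold theorem (Shub, 1987, theorem III.7). Near an equilibrium, it gives a locally invariant manifold, which we may take to be $C^3$, tangent to the spectral subspace of the nonpositive eigenvalues. This manifold contains every forward orbit that stays close to the equilibrium.

*Trajectories that reach the edge.* Consider a nonconstant trajectory with $(v,u)\to0$. Lemma 2 and $|\dot\xi|\lesssim|(v,u)|^2$ give $|(v,u)|\asymp1/t$ as $t\to\infty$. Hence $Q=O(t^{-3})$, so $\chi^2\to\chi_0^2$ and $\rho\asymp1/t$. Since $\rho\to0$, we must have $\chi\to\chi_0$, and $\rho$ decays exponentially in the new time.

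From $\ell'=-2\chi|(K-\ell)\hat u|^2+O(\rho)$, we see that $\hat u$ approaches one eigenspace. Its normalized projection on that space has derivative $O(\rho)$, so it converges. The trajectory thus tends to one of the equilibria above.

Those with $\lambda\ne\lambda_i$ eventually lie in a center-stable manifold of codimension at least two. Countably many such manifolds, with their preimages under the flow at integer times, contain all of them. The constant trajectories $v=u=0$ have codimension $m+1$.

In the full parameter space, let $\Sigma$ be the set of initial points with the following two properties. The trajectory converges to a simple edge point, with light unit $b\in I_i$, say. Moreover, $t(J_b(t)-J_i^*)$ tends to a nonzero eigenvector of $K_i$ with eigenvalue $\lambda_i$. Since $d(1/\rho)/dt\to\chi_0\lambda$, this is precisely the remaining case $\lambda=\lambda_i$.

*Trajectories near $\Sigma$.* Fix an equilibrium with $\lambda=\lambda_i$. Its unstable direction is $\partial/\partial\chi$, so its center-stable manifold is a graph $\chi=\chi^*(\rho,\hat u,z)$. Nearby orbits with $\rho=0$ and $\chi=\chi_0$ stay nearby, so $\chi^*=\chi_0$ at $\rho=0$.

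Put $h=\chi^2-\chi^{*2}$. By invariance, $h'$ is a $C^1$ multiple of $h$, and at $\rho=0$ the multiplier is $2\chi\ell$. Therefore

$$h'=(2\chi\ell+O(\rho))\,h,\qquad \Phi'=O(\rho)\,\Phi,\qquad\text{where }\Phi=\rho^2h. \tag{4.3}$$

Fix a small $h_0>0$. While $|h|\le h_0$, both $\rho$ and the distance from $\hat u$ to the eigenspace are bounded by decaying exponentials. The variable $z$ and the normalized projection of $\hat u$ move by $O(\int\rho)$. An orbit that starts close to the equilibrium can thus leave its neighborhood only through $|h|=h_0$, and it does so exactly when $\Phi\ne0$. The points with $h=0$ and $\rho>0$ belong to $\Sigma$, which is therefore nonempty.

Let the initial point tend to a point of $\{h=0,\rho>0\}$, with $\Phi\neq0$. By equation 4.3 and dominated convergence, the value of $\Phi$ at the exit is

$$\Phi_e=(\Theta+o(1))\,\Phi(\xi(0)),$$

where $\Theta$ is a positive continuous function of the limit point. At the exit, $\rho^2=|\Phi_e|/h_0$ and $Q=(1+o(1))\Phi_e$, while $\hat u$ tends to the eigenspace.

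Put $\varpi=|\Phi_e|^{1/2}$ and $(v,u)=\varpi(V,U)$, and measure time from the exit in units of $1/\varpi$. The error terms of equation 2.5 vanish in the limit. Along subsequences, the rescaled trajectory converges to a solution of

$$\dot V=-\lambda_i(V^2-q_0),\qquad\tfrac12\gamma|U|^2=V^2-q_0,\qquad q_0=\operatorname{sign}\Phi.$$

The convergence is uniform on compact parts of the limit's interval of existence.

If $q_0=1$, then $V\to1$ and $U\to0$. The criterion 3.2 gives $T=\infty$, with a limit that is not an edge point.

If $q_0=-1$, then after a shift of the rescaled time $\hat t$, for $0<\hat t<\pi/\lambda_i$,

$$V=\cot\lambda_i\hat t,\qquad|U|=\frac{\sqrt{2/\gamma}}{\sin\lambda_i\hat t},\qquad\frac{G}{\varpi^3}\to\frac{\lambda_i}{\gamma}\,\frac{\cos\lambda_i\hat t}{\sin^3\lambda_i\hat t}. \tag{4.4}$$

It remains to control the two ends of this interval. By equation 3.1, the time elapsed before a positive level $G$ is $O(G^{-1/3})$, and the time remaining after a negative level $G$ is $O(|G|^{-1/3})$. Apply these bounds at $\hat t$ close to $0$ and close to $\pi/\lambda_i$. We get $\varpi T\to\pi/\lambda_i$ and $\hat t-\varpi t\to0$.

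Now $\gamma=(N_i-1)/N_i$. Uniformly for $\vartheta$ in compact subsets of $(0,1)$, equation 4.4 becomes

$$\begin{aligned}T\,\varsigma_iw_b(\vartheta T)&=\frac{\pi}{\lambda_i}\cot\pi\vartheta+o(1),\\ T\,|J_b(\vartheta T)-J_i^*|&=\frac{\pi}{\lambda_i}\sqrt{\frac{2N_i}{N_i-1}}\;\frac1{\sin\pi\vartheta}+o(1),\\ T^3\,\big(E(\theta(\vartheta T))-E^*\big)&=\frac{N_i}{N_i-1}\,\frac{\pi^3}{\lambda_i^2}\,\frac{\cos\pi\vartheta}{\sin^3\pi\vartheta}+o(1).\end{aligned} \tag{4.5}$$

Every point of $\Sigma$ is brought into the region just studied by the flow over a fixed time, followed by $\Pi$. This composition is a submersion. It changes $T$ by a bounded amount, and the error made by $\Pi$ at time $\vartheta T$ is exponentially small. Pulling $\Phi$ back, we obtain the next lemma.

**Lemma 6.** *Near each point of $\Sigma$ there is a $C^1$ function $\Phi$, with $\nabla\Phi\ne0$, such that $\Sigma=\{\Phi=0\}$ and $T<\infty$ exactly where $\Phi<0$. As $\Phi\uparrow0$, locally uniformly, equation 4.5 holds and*

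$$T^2|\Phi|\to\frac{\pi^2}{\lambda_i^2\Theta},$$

*where $\Theta$ is positive and continuous on $\Sigma$.*

**4.3 The Inverse-Square Law.** Let $\Omega$ be the open set of initial points whose trajectories enter some $\mathcal U(\theta^*)$ with $\theta^*\in\mathcal M$. It contains every point whose trajectory converges to a point of $\mathcal M$, however distant the start.

Flow maps over fixed times are local diffeomorphisms, and $\Pi$ is a submersion. Theorem 1 therefore shows that the $\mu_t$ are bounded on each compact subset of $\Omega$, for $\Delta$ small enough. It also shows that their limits are concentrated on trajectories converging to simple edge points.

Apply theorem 1 again at those points, now with $p=1$. By section 4.2, the trajectories that reach the edge and do not belong to $\Sigma$ lie in countably many submanifolds of codimension at least two. Every limit of $\mu_t$ is thus concentrated on $\Sigma$.

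The function $T$ is upper semicontinuous, so it is locally bounded where it is finite. Near a point of $\Sigma$, lemma 6 therefore places $\{t<T<\infty\}$ between two layers of the form

$$-\frac{\pi^2+o(1)}{\lambda_i^2\,\Theta\,t^2}<\Phi<0.$$

There $\mu_t$ converges to

$$d\nu=\frac{\pi^2}{\lambda_i^2\,\Theta\,|\nabla\Phi|}\;d(\text{area on }\Sigma). \tag{4.6}$$

Hence $\nu$ is the only limit, and it does not depend on $\Delta$. Conditioned on $t<T<\infty$, a random initial point lies, with probability arbitrarily close to one, near a compact subset of $\Sigma$. Lemma 6 applies uniformly there. This proves our main result.

**Theorem 2.** *Let $\mathcal M$ be a Milnor-like attractor as in section 2.2, with any number of units in any number of groups, and let $m\ge2$. Draw $\theta(0)$ from a continuous density $q$ with compact support in $\Omega$, and let $\Delta>0$ be sufficiently small. Then*

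$$\lim_{t\to\infty}t^2\Pr(t<T<\infty)=\int_\Sigma q\,d\nu<\infty. \tag{4.7}$$

*The limit is positive unless $q$ vanishes on the nonempty hypersurface $\Sigma$.*

*When it is positive, condition on $t<T<\infty$ and let $t\to\infty$. Then there is a unit $b$, in a group $i$, for which equation 4.5 holds with errors tending to zero in probability. The errors are uniform for $\vartheta$ in compact subsets of $(0,1)$. At these times, all other output weights stay bounded away from zero in probability.*

An everywhere positive continuous density dominates a positive multiple of such a $q$. This gives a statement about ordinary random initialization.

**Corollary 1.** *Suppose that the error function has a Milnor-like attractor. For a nondegenerate gaussian initialization, or any other with a positive continuous density, and for small $\Delta$,*

$$\liminf_{t\to\infty}t^2\Pr(t<T<\infty)>0.$$

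*In particular, $T$ has an infinite second moment among the runs that do escape.*

**Remark 1.** The hypotheses hold for an open set of teachers. Take gaussian RBF units of fixed width, distinct centers, nonzero weights, squared loss, and gaussian inputs. The functions $\phi(\cdot,J_i^*)$ and their distinct partial derivatives of orders one and two are linearly independent. We can therefore add to the small network a residual that is orthogonal to the functions and their first derivatives, and that produces definite matrices $H_i$. If the residual is small, the Hessian of $E_0$ is positive definite. Both conditions persist under perturbation of the teacher.

**Remark 2.** No parameter is tuned in theorem 2. The bottleneck arises because the overlap singularity is a continuum of critical points whose stability changes where an output weight vanishes. The random initial condition then samples the width of the bottleneck through $\Phi$.

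## 5 Conclusion

Near a Milnor-like attractor, the duration of a finite plateau obeys an inverse-square law. The architecture, the data, and the initial density affect only the constant. However many units overlap, a long plateau is asymptotically caused by one unit passing close to the intersection of the overlap and elimination singularities. The near-singularity plateau of Wei et al. (2008) thus accounts for the whole leading tail. Its learning curve is determined by its length, the size of one group, and one eigenvalue.

Several cases are outside the theorem. We have not treated indefinite matrices $H_i$, for which inequality 3.4 no longer has the sign we need, or $m=1$, for which the bounds in equation 4.1 are not summable. For initial densities that are not compactly supported in $\Omega$, we have proved only the lower bound, since such trajectories may also be delayed elsewhere. Finally, the results concern averaged learning. How the noise of online learning at a fixed learning rate modifies the far tail remains to be determined.

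## Appendix: Two Facts About the Jacobi Equation

Let $\Gamma$ be positive definite, and let $P(\tau)$ be symmetric and piecewise continuous, with $0\le P\lesssim\tau^{-2}$.

First, a solution of equation 3.14 on $[\tau_0,\tau_*]$ satisfies

$$|\sigma(\tau)|\lesssim\tau|\dot\sigma(\tau_*)|+\int_{\tau_0}^{\tau_*}\min(\tau,\tau')\,|F(\tau')|\,d\tau',\qquad \sup|\dot\sigma|\lesssim|\dot\sigma(\tau_*)|+\int_{\tau_0}^{\tau_*}|F|. \tag{A.1}$$

To prove this, put $y=(\sigma^T\Gamma^{-1}\sigma+\epsilon^2)^{1/2}$. The Cauchy–Schwarz inequality and $P\ge0$ give $\ddot y\ge-C|F|$. Hence

$$\dot y(\tau)\lesssim|\dot\sigma(\tau_*)|+\int_\tau^{\tau_*}|F|.$$

Integrating and letting $\epsilon\to0$ proves the first inequality.

Denote the right side of the second inequality by $L$. Then $|\sigma|\lesssim\tau L$, so the integral of $|\ddot\sigma|$ over $[\tau,\min(2\tau,\tau_*)]$ is $O(L)$. If $2\tau\ge\tau_*$, compare $\dot\sigma(\tau)$ with $\dot\sigma(\tau_*)$. Otherwise compare it with the mean of $\dot\sigma$ over $[\tau,2\tau]$. In both cases $|\dot\sigma(\tau)|\lesssim L$.

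Second, $\det\dot Y$ in equation 3.16 is monotone in $P$. This is the Riccati comparison argument of Riemannian geometry (Eschenburg & Heintze, 1990).

For every vector $x\ne0$, the quantity $(Yx)^T\Gamma^{-1}\dot Yx$ is nondecreasing, and it is positive for $\tau>\tau_0$. So $Y$ and $\dot Y$ are invertible there. The matrix $Z=Y\dot Y^{-1}\Gamma$ solves

$$\dot Z=\Gamma-ZPZ,\qquad Z(\tau_0)=0,$$

and is symmetric and positive definite for $\tau>\tau_0$.

Let $0\le P_0\le P$, with corresponding matrices $Y_0$ and $Z_0$, and put $\bar Z=(Z+Z_0)/2$. Then

$$\frac{d}{d\tau}(Z_0-Z)=Z(P-P_0)Z-(Z_0-Z)P_0\bar Z-\bar ZP_0(Z_0-Z).$$

Variation of constants gives $Z\le Z_0$. We have $d\log\det Y/d\tau=\operatorname{tr}(\Gamma Z^{-1})$, and $\det Y/\det Y_0\to1$ as $\tau\downarrow\tau_0$. Hence $\det Y\ge\det Y_0$, and

$$\det\dot Y=\frac{\det Y\,\det\Gamma}{\det Z}\ \ge\ \det\dot Y_0. \tag{A.2}$$
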